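# How to Remove Subliminal Signals Without Enumerating Rewrites?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-generated data can reveal a hidden state of the teacher through the frequencies of responses that all look harmless. Self-Sanitized Generation (SSG) removes this dependence exactly when the state acts by a balanced exponential tilt. Its guarantee requires the rewrites to form a finite group, and it scores the whole orbit of each proposal, which can be exponentially large in the response length. We prove exact state removal without either requirement. Our procedure, *Threshold-Sanitized Generation* (TSG), compares randomly drawn rewrites with a falling threshold. It accepts as often as SSG and also works with stochastic rewriters that have no group structure. Suppose log scores lie within $L$ of a known lower bound and the acceptance rate is $C$. Then TSG uses $O(1+L/\log(e/C))$ scores per proposal in expectation, whatever the number of rewrites. We prove a matching worst-case lower bound for all sanitizers, including approximate ones, with an asymptotically sharp constant. We also prove that TSG is instance optimal among exact procedures with black-box access to rewrites.

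## 1 Introduction

A student trained on a teacher's outputs can inherit traits that those outputs never mention (Cloud et al., 2026). The signal can be spread over many ordinary examples (Aden-Ali et al., 2026) and can survive paraphrasing (Draganov et al., 2026). A reliable defense therefore has to control the distribution of the data.

Anonymous (2026) gave such a defense, SSG, which needs no clean model and no description of the trait. A finite group of task-preserving transformations divides the responses into orbits. SSG accepts a teacher sample with probability equal to the ratio of the geometric and arithmetic means of the teacher's probabilities on its orbit. It then returns a uniform member of that orbit. Their main theorem (Theorem 3) says that the output is independent of the teacher state whenever the state acts by an exponential tilt with the same average on every orbit.

Two requirements limit this theorem. First, the orbit must be enumerated, although $n$ independent choices between synonyms already give $2^n$ responses. Their Appendix J.3 proposes subsampling and notes that this loses exactness. Second, the rewrites must form a group and be weighted uniformly. The language-model paraphraser in their experiments does not have this structure.

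A standard way to exponentiate an average without computing it is the Poisson estimator (Beskos et al., 2006; Chen et al., 2026). Applied directly to log scores of range $L$, it multiplies the acceptance rate by $e^{-L}$. We show that no loss in acceptance is necessary. The teacher's own sample is drawn in proportion to its score, and this makes it the right starting level for a sequence of Poisson tests.

**Contributions.** We introduce TSG and prove three results.

- **Exact removal without groups or enumeration** (Proposition 1 and Theorem 2). For finite groups, TSG has the same output law and acceptance rate as SSG and never needs more scores per proposal. For a softmax teacher with bounded logits, its expected number of scores per proposal is at most linear in the response length.
- **The worst-case cost of sanitization** (Theorem 3). For groups of order $k$ and acceptance rate at least $\gamma$, the optimal number of teacher calls has order $\gamma^{-1}\min\{k,L/\log(1/\gamma)\}$. For large groups, TSG attains the asymptotically optimal constant.
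- **Optimality on each teacher** (Theorem 4). On every finite group instance, TSG uses the fewest proposals of any exact black-box procedure, and essentially the fewest scores.

## 2 Problem Setup

We fix the prompt and omit it from the notation. The response space $\mathcal Y$ is finite or countable. In state $s$ the teacher has law $\mathrm P(y;s)>0$. We can sample from this law and score it, that is, evaluate $\mathrm P(y;s)$ at a given $y$. We do not observe $s$. Arithmetic is exact, and $\log$ has base $e$.

### 2.1 Task-preserving rewriters

A *rewriter* consists of two probability kernels that do not depend on $s$. An encoder $Q(z\mid y)$ maps a response to an *anchor* $z$ in a countable set. A decoder $K(y\mid z)$ maps an anchor to a response. We assume that both can be sampled and scored, and that

$$Q(z\mid y)>0\iff K(y\mid z)>0 .$$

The rewriter preserves the task if all responses in the support of each $K(\cdot\mid z)$ have the same task behavior. For example, $z$ can be an outline and $K$ a model that writes it out.

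The setting of Anonymous (2026) is the *group case*. There $\mathcal Y$ is finite, $z$ is the orbit of $y$ under a finite group, and $K(\cdot\mid z)$ is uniform on that orbit.

### 2.2 Weights and floors

For $y$ in the support of $K(\cdot\mid z)$, define the weight

$$w(z,y;s):=\frac{\mathrm P(y;s)\,Q(z\mid y)}{K(y\mid z)} .$$

Evaluating a weight costs one teacher score. In the group case $w=|z|\,\mathrm P(y;s)$.

In place of enumeration we use a *floor*: a known number $b(z)>0$ with $w(z,y;s)\ge b(z)$ throughout the support. We write

$$L:=\sup_{z,y}\log\frac{w(z,y;s)}{b(z)} .$$

The algorithm does not need to know $L$.

Floors are available for softmax models. Suppose responses have at most $n$ tokens from a vocabulary $V$, including termination, and logits differ by at most $B$. Then $\mathrm P(y;s)\ge e^{-n(B+\log|V|)}$. In the group case this gives $L\le n(B+\log|V|)$ for every group.

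### 2.3 Balanced state dependence

We keep the exponential-tilt model of Anonymous (2026) and take the balance condition with respect to the decoder.

**Assumption 1.** *There are a positive distribution $\mathrm P_\circ$, a map $h:\mathcal Y\to\mathbb R^d$ and a vector $c$, none depending on $s$, such that*

$$\mathrm P(y;s)=\frac{\mathrm P_\circ(y)\,e^{a(s)^\top h(y)}}{Z(s)},\qquad \sum_y K(y\mid z)\,h(y)=c\quad\text{for every }z,$$

*where the sums converge absolutely.*

In the group case this is exactly their Assumption 1. The algorithm is given none of $\mathrm P_\circ,h,a,c,Z$.

## 3 Threshold-Sanitized Generation Algorithm

Define the arithmetic and geometric means of the weights,

$$A(z;s):=\sum_yK(y\mid z)\,w(z,y;s),\qquad M(z;s):=\exp\sum_yK(y\mid z)\log w(z,y;s).$$

Here $A(\cdot;s)$ is the law of the anchor of a teacher sample. The floor and Jensen's inequality give $0<M\le A$. Our target is

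$$\widehat{\mathrm P}(y;s):=\frac1{C(s)}\sum_zM(z;s)K(y\mid z),\qquad C(s):=\sum_zM(z;s).$$

In the group case, $\widehat{\mathrm P}$ and $C$ are the output law and acceptance rate of SSG. Algorithm 1 accepts an anchor with probability exactly $M/A$ without computing or estimating either mean.

> **Algorithm 1** TSG for one corrected response
>
> Each occurrence of $U$ is a fresh $\mathrm{Unif}(0,1)$ variable.
>
> 1. **Propose.** Draw $y\sim\mathrm P(\cdot;s)$ and $z\sim Q(\cdot\mid y)$. Set $\tau\leftarrow U\,w(z,y;s)$.
> 2. **Lower the threshold.** Set $\tau\leftarrow U\tau$. If $\tau\le b(z)$, accept $z$ and **return** a fresh draw from $K(\cdot\mid z)$.
> 3. **Test.** Draw $y'\sim K(\cdot\mid z)$. If $w(z,y';s)>\tau$, go to step 2. Otherwise reject and go to step 1.

To state the cost, let

$$\varphi(\gamma):=\int_0^1\gamma^u\,du\le\min\Big\{1,\frac1{\log(1/\gamma)}\Big\}.$$

**Proposition 1.** *Algorithm 1 halts almost surely. The accepted anchor has law $M(\cdot;s)/C(s)$, the output has law $\widehat{\mathrm P}(\cdot;s)$, and the expected number of proposals is $1/C(s)$. For any $0<\gamma\le C(s)$, put $D:=L\varphi(\gamma)$. The expected total number of scores is at most*

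$$\frac{D+\log(2+D)+3}{\gamma}.\tag{1}$$

The proof is in Sections B and C. Its main step is a calculation. For a fixed anchor, consider the density of starting at threshold $v$ and passing every test. This density equals $1/A$ times the derivative in $v$ of the geometric mean of $\min(w,v)$. Integrating over $v$ gives $M/A$.

**Implementation.** In the group case the factor $|z|$ cancels from every comparison, so TSG can work with teacher probabilities directly. If scores are cached, a proposal costs at most $|z|$ scores. When the orbit can be enumerated, no floor is needed: we test until a rejection occurs or all members have been scored, and then use their minimum as the floor. This leaves the outcome unchanged, because tests below a valid floor always pass. TSG therefore covers every case that SSG covers.

## 4 When TSG Removes Teacher-State Dependence, and at What Cost

### 4.1 Exact state removal

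Let $M_\circ$ denote the geometric mean $M$ computed with $\mathrm P_\circ$ in place of the teacher.

**Theorem 2.** *Take any rewriter and any family of teachers that have floors and satisfy Assumption 1. In every state $s$, TSG returns an exact sample from*

$$\widehat{\mathrm P}(y)=\frac{\sum_zM_\circ(z)K(y\mid z)}{\sum_zM_\circ(z)},$$

*which does not depend on $s$. Its cost satisfies (1), however many rewrites an anchor has. Moreover:*

*(a) If $\mathrm P_\circ(y)Q(z\mid y)=\pi(z)K(y\mid z)$ for a distribution $\pi$, then $\widehat{\mathrm P}=\mathrm P_\circ$.*

*(b) Without Assumption 1, two states $s,s'$ give the same law of the accepted anchor if and only if $\sum_yK(y\mid z)\log\frac{\mathrm P(y;s)}{\mathrm P(y;s')}$ is constant in $z$.*

Section D gives the proof. The state cancels by the mechanism found by Anonymous (2026): it adds the same constant to every $\log M(z;s)$. What is new is that the resulting law can be sampled exactly when $M$ cannot be computed. In the group case, Theorem 2 recovers their Theorem 3, Corollary 5 and Proposition 8.

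### 4.2 The worst-case cost of sanitization

We prove lower bounds in the group case, where the target is forced. Every positive $\mathrm P$ is a balanced tilt of the invariant law $\widehat{\mathrm P}$, since $\log\mathrm P-\log\widehat{\mathrm P}$ has average $\log C$ on each orbit. So a procedure that recovers invariant reference laws from unknown balanced tilts must output $\widehat{\mathrm P}$.

Consider arbitrary adaptive procedures. They know the response space, the group action, and numbers $\beta,L,\gamma$ such that

$$\beta\le\mathrm P(y)\le e^L\beta\ \text{ for all }y,\qquad C\ge\gamma .$$

They may sample the teacher or score any response, at one *call* each. On every such teacher, their output must be within $\varepsilon$ of $\widehat{\mathrm P}$ in total variation. Let $\mathrm{Cost}_\varepsilon(k,L,\gamma)$ be the minimax expected number of calls, maximized over $\beta$ and over actions of groups of order $k$ on finite sets.

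**Theorem 3.** *Put $R:=L/\log(1/\gamma)$.*

*(a) If $k\ge2$, $R\ge4$ and $\varepsilon,\gamma\le1/4$, then*

$$\frac{\min\{k,R\}}{48\gamma}\le\mathrm{Cost}_\varepsilon(k,L,\gamma)\le\mathrm{Cost}_0(k,L,\gamma)\le\frac{3\min\{k,R\}}{\gamma}.$$

*(b) Fix $\varepsilon\in[0,1)$. As $\gamma\to0$, $R\to\infty$ and $k/R\to\infty$,*

$$\mathrm{Cost}_\varepsilon(k,L,\gamma)=(1-\varepsilon+o(1))\,\frac{L}{\gamma\log(1/\gamma)} .$$

The upper bounds come from TSG. The lower bounds, in Section E, hide a few very unlikely responses in most orbits. Letting $L\to\infty$ in (a) shows that without a floor, a cost of order $k/\gamma$ is unavoidable.

### 4.3 Optimality on each teacher

For procedures with the same interface as TSG, we can compare costs one teacher at a time. A *black-box procedure* has three moves:

- request a new proposal and receive its floor and weight;
- test any earlier proposal and receive the weight of a fresh rewrite of it;
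- halt and select an earlier proposal.

It sees only the reported numbers, which are all multiplied by one unknown positive constant. It may compare proposals, revisit them, and learn from past replies. We call it *exact* if, on every group instance with a floor and for every such constant, it halts almost surely and the selected orbit has law $M/C$. Algorithm 1 is an exact black-box procedure.

**Theorem 4.** *Fix a group instance with a floor, and let $t_\star$ be the expected number of tests made by Algorithm 1. Suppose an exact black-box procedure makes $\bar n<\infty$ proposals and $t$ tests in expectation on this instance. Then $\bar n\ge1/C$, and for every $\rho\in(0,1/2]$,*

$$t_\star\le\frac{t}{(1-\rho)^2}+\frac{1+2\rho^{-2}\log(1/\rho)}{C}.$$

*In particular, $t_\star\le4t+7\bar n$. Along any sequence of instances on which the number of tests per proposal, $Ct_\star$, tends to infinity, $t\ge(1-o(1))\,t_\star$.*

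The proof, in Section F, inserts a rare extra orbit. Exactness determines how often this orbit must be selected, and that forces the procedure to keep testing ordinary orbits that resemble it.

## 5 Examples

**An exponential saving.** Let a cyclic group of order $k$ have two orbits of size $k$, and let $\mathrm P_\circ$ be uniform. On the first orbit, set $h=1-1/k$ at one response and $h=-1/k$ at the others. On the second, set $h=0$. Compare the states $a=0$ and $a=\log k$. In both, $C\ge2/3$ and $1/6\le w\le k$.

TSG returns exactly $\mathrm P_\circ$ with $O(\log k)$ expected scores. SSG uses at least $k$. Its subsampled variant with $m=o(k)$ transformations misses the exceptional response with probability $1-o(1)$, and then it accepts. That variant returns the first orbit with probability $1/2$ in one state and $2/3+o(1)$ in the other, so it leaks a constant amount per sample.

**A tilt that no group balances.** Let the task classes be $\{1,2\}$ and $\{3,4\}$, with $h=(1,-2,2,-4)$. The orbits of a task-preserving group lie inside these classes. Balance would then force the two class averages to agree, but they are $-1/2$ and $-1$. Now take the class as the anchor and decode with probabilities $(2/3,1/3)$. Both averages become zero, and Theorem 2 removes the state exactly.

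## 6 Discussion

Exact sanitization does not depend on having a small group of rewrites. It does still depend on balance. A nonconstant tilt can be balanced only if averaging by the decoder loses information, and we do not show that any existing paraphraser balances a real trait. The factor $1/C$ can also be very large, and Theorem 3 shows that sampling and scoring access cannot avoid it in the worst case. Finally, the guarantee covers the returned responses. The running time depends on the state and should not be released with the data. We report no experiments.

## 7 AI Disclosure

This paper, including its proofs, was written by an AI system.

## A Additional Related Work

**Poisson estimators and subsampling.** TSG combines two classical devices, the slice variable (Neal, 2003) and Poisson thinning (Lewis & Shedler, 1979). The sampler of Chen et al. (2026, Theorem 3.1) tilts a proposal by $e^{\mathbb EX}$ using copies of a bounded variable $X$. Taking $X=\log(w(z,y')/w(z,y))\in[-L,L]$ gives our target with acceptance rate $e^{-L}C$, where TSG has rate $C$. Cornish et al. (2019) and Zhang et al. (2020) subsample factors to build Markov chains with an exact stationary law, while we need independent exact samples. Jacob & Thiery (2015) study the role of known support bounds in nonnegative unbiased estimation, which is analogous to the role of our floor.

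**Sampling geometric means.** Gao et al. (2026, Theorem 3.1) sample the geometric mean of two distributions held by two parties, using a randomly rescaled threshold. Vence-Nogueira (2026, Section 3.1) also combines one size-biased record with ordinary records. That rule accepts in proportion to a *computable* weight bounded by the geometric mean of the record scores. TSG accepts in proportion to the unknown geometric mean itself. The quantity $\log M$ is an evidence lower bound, and weighting by its exponential appears in variational model averaging (Domke, 2025).

**Query lower bounds.** Section E uses the familiar problem of finding an all-ones row in a table, related to the evaluation of AND–OR trees (Saks & Wigderson, 1986).

## B The Threshold Identity

Fix $s$ and $z$ and drop them from the notation. Let $W$ be the weight of a draw from $K(\cdot\mid z)$. Then $W\ge b$, $\mathbb EW=A$ and $\exp\mathbb E\log W=M$. For $\theta>0$ define

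$$S(\theta):=\Pr(W>\theta),\qquad\lambda(\theta):=\mathbb E\log_+\frac W\theta=\int_\theta^\infty S(u)\frac{du}u,$$

$$G(\theta):=\theta e^{\lambda(\theta)}=\exp\mathbb E\log\max(W,\theta).$$

We have $G(b)=M$. Jensen's inequality gives

$$0\le G(\theta)-\theta\le A.\tag2$$

**Lemma 5.** *Given the anchor, a proposal is accepted with probability $M/A$. The expected number of tests that it passes is*

$$\frac1A\int_b^\infty\big(G(\theta)-\theta\big)S(\theta)\frac{d\theta}\theta,\tag3$$

*and it fails at most one test.*

*Proof.* Given $z$, the proposal $y$ has law $K(y\mid z)w(z,y)/A$. The initial threshold $\tau_0=Uw(z,y)$ therefore has density

$$\mathbb E\Big[\frac WA\cdot\frac{\mathbf 1\{v<W\}}W\Big]=\frac{S(v)}A\qquad(v>0).$$

Condition on $\tau_0=v$ and generate all later thresholds and rewrites in advance. The variables $-\log U$ are independent standard exponentials, so the later thresholds form a Poisson process on $(0,v)$ with intensity $du/u$. By independent marking, the passing and failing thresholds form independent Poisson processes with intensities $S(u)\,du/u$ and $(1-S(u))\,du/u$. The probability of no failure in $(\theta,v)$ is thus

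$$\exp\Big(-\int_\theta^v(1-S(u))\frac{du}u\Big)=\frac\theta v\,e^{\lambda(\theta)-\lambda(v)}.$$

The function $e^{-\lambda(v)}$ is locally absolutely continuous, has derivative $S(v)e^{-\lambda(v)}/v$ almost everywhere, and tends to $1$ at infinity. Hence

$$\Pr\big(\tau_0>\theta,\text{ no failure above }\theta\big)=\frac{G(\theta)}A\int_\theta^\infty\frac{S(v)}ve^{-\lambda(v)}dv=\frac{G(\theta)-\theta}A.\tag4$$

The proposal is accepted if $\tau_0\le b$, which has probability $b/A$, or if the event in (4) occurs with $\theta=b$. The total probability is $G(b)/A=M/A$.

A passing threshold $\theta>b$ is actually tested exactly when no failure lies above it. The two Poisson processes are independent given $\tau_0$, so integrating (4) against $S(\theta)\,d\theta/\theta$ gives (3). A failed test ends the attempt. ∎

## C Proof of the Sampling Guarantee

*Proof of Proposition 1.* Each attempt ends almost surely, because its thresholds tend to zero. By Lemma 5, it proposes and accepts $z$ with probability $A(z)\cdot M(z)/A(z)=M(z)$. Attempts are independent. Their number is therefore geometric with mean $1/C$, and the accepted anchor has law $M/C$. The final draw has law $\widehat{\mathrm P}$.

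For the cost, assume $L<\infty$. Fix an anchor and $\xi>0$, and put $\alpha:=M/A$. We split (3) at $\xi A$. By (2), thresholds above $\xi A$ contribute at most

$$\lambda(\xi A)=\log\frac{G(\xi A)}{\xi A}\le\log(1+1/\xi).$$

Since $S$ vanishes from $e^Lb$ onward, the remaining range is $[b,\theta_1]$ with $\theta_1:=\min\{\xi A,e^Lb\}$. Suppose it is nonempty. The function $\log G=\mathbb E\max(\log W,\log\theta)$ is convex in $\log\theta$. So for $u\in[0,1]$,

$$G(\theta_1^{1-u}b^u)\le G(\theta_1)^{1-u}M^u\le(1+\xi)A\,\alpha^u .$$

As $\log(\theta_1/b)\le L$, this range contributes at most $(1+\xi)L\varphi(\alpha)$.

Add one score for the proposal and one for a possible failed test. The function $\varphi$ is concave and $\sum_zA(z)\alpha(z)=C$. By Jensen's inequality and Wald's identity, the expected total number of scores is at most

$$\frac{2+\log(1+1/\xi)+(1+\xi)L\varphi(C)}C .$$

This is nonincreasing in $C$, since $\varphi(C)/C=\int_0^1C^{u-1}du$. Replace $C$ by $\gamma$ and take $\xi=1/(1+D)$ to obtain (1). ∎

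## D Proof of State Removal

*Proof of Theorem 2.* Under $K(\cdot\mid z)$, the weight is bounded away from zero and has finite mean, so its logarithm is integrable. Let $w_\circ$ be the weight computed from $\mathrm P_\circ$. Assumption 1 gives

$$\log w(z,y;s)=\log w_\circ(z,y)+a(s)^\top h(y)-\log Z(s).$$

Thus $\log w_\circ$ is integrable too. Averaging over $y$ gives

$$M(z;s)=M_\circ(z)\,\frac{e^{a(s)^\top c}}{Z(s)} .$$

The last factor cancels from $M/C$, and Proposition 1 gives the main claim.

In (a), $w_\circ(z,y)=\pi(z)$. Hence $M_\circ=\pi$ and $\widehat{\mathrm P}(y)=\sum_z\pi(z)K(y\mid z)=\mathrm P_\circ(y)$.

In (b), the stated sum equals $\log M(z;s)-\log M(z;s')$. It is constant in $z$ exactly when the two functions agree after normalization. ∎

## E Proof of the Worst-Case Bounds

**Lemma 6.** *For $\gamma\in(0,1)$ and every integer $1\le r\le k-1$,*

$$\mathrm{Cost}_\varepsilon(k,L,\gamma)\ge\Big(1-\frac rk\Big)\frac{k+1}{r+1}\Big(\frac p\gamma-1\Big),\qquad p:=1-\varepsilon-\frac{e^{-Lr/k}}\gamma .$$

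*Proof.* **The teachers.** Take $J$ orbits of size $k$ under a cyclic group, and call them rows. Choose a uniformly random set of $g:=\lceil\gamma J\rceil$ *good* rows. Independently, choose a uniform $r$-subset $H_i$ of each row $i$, good or bad. A response has probability $\beta$ if it lies in $H_i$ for a bad row $i$. All other responses have probability $e^L\beta$. The value of $\beta$ that normalizes this law is the same for all choices.

The teacher is constant on each good row, so $C\ge gk\,e^L\beta\ge g/J\ge\gamma$. The geometric mean of a bad row is $e^{-Lr/k}$ times that of a good row. Hence $\widehat{\mathrm P}$ gives the bad rows mass at most $e^{-Lr/k}/\gamma$. Any valid procedure outputs a response in a good row with probability at least $p$.

**Removing samples.** A teacher sample can be simulated by scoring uniform responses and accepting $y$ with probability $\mathrm P(y)/(e^L\beta)$. Each trial succeeds with probability at least $1-r/k$. It therefore suffices to bound the expected number $q$ of scores of a procedure that only scores, and then multiply by $1-r/k$. Expectations include the random teacher.

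**The cost of hitting rows.** Say row $i$ is *hit* once a position in $H_i$ has been scored. Give a hit row potential $1$. Give any other row potential $u/(k+1)$, where $u$ counts its distinct scored positions. Condition on the set of good rows and on the history, including which scored positions lie in the sets $H_i$. A new score in a row not yet hit raises the potential in expectation by

$$\frac1{k+1}+\frac r{k-u}\cdot\frac{k-u}{k+1}=\frac{r+1}{k+1}.$$

Other scores leave it unchanged. The expected number of hit rows is therefore at most $q(r+1)/(k+1)$.

**Many rows must be hit.** Say a row is *opened* when it is first hit. Also open the output row at the end, if it is still unopened. Let $B$ count the openings up to and including the first good one, or all openings if none is good. Then

$$\mathbb EB\le1+q\,\frac{r+1}{k+1}.\tag5$$

Fix all the sets $H_i$ and the procedure's randomness. Until a good row is opened, the replies are those of the table in which every row is bad. Up to that time, rows are therefore opened in a fixed order that does not depend on the good set. Given $B\ge j$, the $j$th opened row is good with probability $g/(J-j+1)$. With $m:=\lfloor\sqrt J\rfloor$, the probability that the first $m$ openings occur and are all bad is at most $(1-\gamma)^m$. Averaging gives

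$$p\le\frac g{J-m}\,\mathbb EB+(1-\gamma)^m .$$

Combine this with (5) and let $J\to\infty$. ∎

*Proof of Theorem 3.* By Proposition 1 and caching, TSG is exact and uses at most

$$\gamma^{-1}\min\{k+1,\ R+\log(2+R)+4\}$$

calls in expectation. This gives the upper bound in (a). For the upper bound in (b), run TSG with probability $1-\varepsilon$ and otherwise return a fixed response.

For the lower bound in (a), take $r=\lceil2k/R\rceil\le\lceil k/2\rceil$. Then $1-r/k\ge1/3$ and $(k+1)/(r+1)\ge\min\{k,R\}/4$. Also $e^{-Lr/k}\le\gamma^2$, so $p\ge1/2$ and $p/\gamma-1\ge1/(4\gamma)$. Lemma 6 gives the claim.

For the lower bound in (b), put $\ell:=\log(1/\gamma)$ and $r=\lceil(1+\ell^{-1/2})k/R\rceil$. Then $r/k\to0$ and $(k+1)/(r+1)\sim R$. Also $e^{-Lr/k}/\gamma\le e^{-\sqrt\ell}\to0$. Apply Lemma 6 again. ∎

## F Proof of Optimality on Each Teacher

Fix the instance $I$ and an exact procedure with $\bar n<\infty$. By rescaling the procedure's inputs, we may take the reporting constant on $I$ to be $1$. Let $N$ be the number of proposals and $T_j$ the number of tests of proposal $j$.

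### F.1 Inserting a rare orbit

Fix a floor value $b$. A *profile* $\nu$ is a finitely supported law on $[b,\infty)$ with rational probabilities. Write $A_\nu$ and $M_\nu$ for its arithmetic and geometric means.

A *$\nu$-list* consists of the floor $b$ and an infinite sequence of independent weights. The first weight has law $w\,\nu(dw)/A_\nu$, and the others have law $\nu$. A run on $I$ can be generated by drawing an independent list for each proposal: choose orbit $z$ with probability $A(z)$, and use its floor and its law of weights $\mu_z$.

Let $\Pr_j^\nu$ be the law of the run when list $j$ is replaced by a $\nu$-list. For events $F_j\subseteq\{N\ge j\}$ define

$$\Lambda_\nu(F):=A_\nu\sum_{j\ge1}\mathrm{Pr}_j^\nu(F_j).$$

We write "sel" for the events that $j$ is selected, and "$\infty$" for the events that $j$ is proposed and the run never halts. Conditions on $T$ refer to $T_j$.

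Suppose each $F_j$ depends on list $j$ only through its first $n$ weights. The law of those weights, multiplied by $A_\nu$, is $w_1\,\nu^{\otimes n}(dw_1,\dots,dw_n)$. Therefore

$$\nu\ge\sigma\nu'\text{ as measures}\quad\Longrightarrow\quad\Lambda_\nu(F)\ge\sigma^n\Lambda_{\nu'}(F).\tag6$$

This applies to $\{T\ge n\}$, $\{\mathrm{sel},T<n\}$ and $\{\infty,T<n\}$.

**Lemma 7.** *For every profile $\nu$,*

$$\Lambda_\nu(\mathrm{sel})\le\frac{M_\nu}C\le\Lambda_\nu(\mathrm{sel})+\Lambda_\nu(\infty).$$

*Proof.* Form an instance from $m$ disjoint copies of $I$ and one extra orbit with profile $\nu$ and floor $b$. Divide all weights and floors by $m+A_\nu$ to normalize the teacher, and use $m+A_\nu$ as the reporting constant. This is a group instance, since every partition of a finite set is the orbit partition of a product of symmetric groups.

Each list is now independently *special*, meaning that it comes from the extra orbit, with probability $\eta:=A_\nu/(m+A_\nu)$. Otherwise it is distributed as on $I$. By exactness, a special proposal is selected with probability $p_m=M_\nu/(mC+M_\nu)$. Thus $A_\nu p_m/\eta\to M_\nu/C$ as $m\to\infty$.

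Counting only the runs in which the selected proposal is the sole special one gives

$$\frac{p_m}\eta\ge\sum_j\mathbb E_j^\nu\big[(1-\eta)^{N-1};\ j\text{ is selected}\big].$$

Monotone convergence proves the first inequality.

For the second, split according to the first special proposal $j$. Remove the runs that halt with no other special proposal and select a different index. This gives

$$\frac{p_m}\eta\le\sum_j\Big((1-\eta)^{j-1}\mathrm{Pr}_I(N\ge j)-\mathbb E_j^\nu\big[(1-\eta)^{N-1};\ N\ge j,\text{ some }i\ne j\text{ is selected}\big]\Big).$$

Each term lies between $0$ and $\Pr_I(N\ge j)$, and these bounds sum to $\bar n<\infty$. The event $\{N\ge j\}$ does not depend on list $j$. So the $j$th term converges to the $\Pr_j^\nu$-probability that $j$ is proposed and that either it is selected or the run never halts. Dominated convergence finishes the proof. ∎

### F.2 Exactness forces repeated tests

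Fix an orbit of $I$, with profile $\mu$ and floor $b$. Use $S,\lambda,G$ from Section B for this orbit.

**Lemma 8.** *Let $\rho\in(0,1/2]$ be rational and $\theta\ge b$. For every integer $n$ with $1\le n\le(1-\rho)\lambda(\theta)$,*

$$C\,\Lambda_\mu(T\ge n)\ge G(\theta)\big(1-e^{-\rho^2\lambda(\theta)/2}\big).$$

*Proof.* Write $S=S(\theta)$ and $\lambda=\lambda(\theta)$. Both are positive. Let $\nu$ be $\mu$ conditioned on $(\theta,\infty)$, and let $\nu':=(1-\rho)\nu+\rho\delta_b$. Then

$$\mu\ge S\nu,\qquad M_\nu=\theta e^{\lambda/S}\ge be^\lambda,\qquad M_{\nu'}=M_\nu(b/M_\nu)^\rho\le M_\nu e^{-\rho\lambda}.$$

By (6) and the first inequality of Lemma 7,

$$C\,\Lambda_\nu(\mathrm{sel},T<n)\le(1-\rho)^{-n}M_{\nu'}\le M_\nu e^{-\rho^2\lambda/2}.$$

The last step uses $n\le(1-\rho)\lambda$ and $\rho+(1-\rho)\log(1-\rho)\ge\rho^2/2$.

The procedure halts almost surely on $I$, and our orbit has positive probability there. So $\Lambda_\mu(\infty)=0$, and (6) gives $\Lambda_\nu(\infty,T<n)=0$. The second inequality of Lemma 7 now yields

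$$C\,\Lambda_\nu(T\ge n)\ge M_\nu\big(1-e^{-\rho^2\lambda/2}\big).$$

Finally, (6) gives $\Lambda_\mu(T\ge n)\ge S^n\Lambda_\nu(T\ge n)$. Since $n\le\lambda$ and $\log S\ge1-1/S$, we have $S^nM_\nu\ge\theta e^\lambda=G(\theta)$. ∎

### F.3 Summing over thresholds

*Proof of Theorem 4.* Apply Lemma 7 to a point mass, for which $M_\nu=A_\nu$. This gives $1/C\le\sum_j\Pr_I(N\ge j)=\bar n$.

For the bound on tests, we may assume by continuity that $\rho$ is rational. Put $\lambda_0:=2\rho^{-2}\log(1/\rho)$. Then $(1-\rho)\lambda_0\ge1$ and $e^{-\rho^2\lambda_0/2}=\rho$. Conditioning on the orbit of each proposal gives

$$t=\sum_zt_z,\qquad t_z:=\int_0^\infty\Lambda_{\mu_z}(T>u)\,du,$$

where $\Lambda_{\mu_z}$ uses the floor $b(z)$.

Fix $z$ and let $\Theta:=\{\theta\ge b:\lambda(\theta)\ge\lambda_0\}$. On $\Theta$, the function $u(\theta):=(1-\rho)\lambda(\theta)-1$ is nonnegative and strictly decreasing. It satisfies $|u'(\theta)|=(1-\rho)S(\theta)/\theta$ almost everywhere. Lemma 8 with $n=\lfloor u(\theta)\rfloor+1$ gives

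$$C\,\Lambda_{\mu_z}(T>u(\theta))\ge(1-\rho)G(\theta).$$

Changing variables from $u$ to $\theta$, we obtain

$$C\,t_z\ge(1-\rho)^2\int_\Theta G(\theta)S(\theta)\frac{d\theta}\theta.\tag7$$

Let $q_z$ be the expected number of tests that Algorithm 1 makes on a proposal with anchor $z$. The measure $S(\theta)\,d\theta/\theta$ gives $[b,\infty)\setminus\Theta$ mass at most $\lambda_0$. Lemma 5, (2) and (7) therefore give

$$A(z)\,q_z\le A(z)(1+\lambda_0)+\int_\Theta G(\theta)S(\theta)\frac{d\theta}\theta\le A(z)(1+\lambda_0)+\frac{C\,t_z}{(1-\rho)^2}.$$

Sum over $z$, using $\sum_zA(z)=1$ and Wald's identity $\sum_zA(z)q_z=Ct_\star$. Dividing by $C$ proves the stated bound.

Taking $\rho=1/2$ and using $\bar n\ge1/C$ gives $t_\star\le4t+7\bar n$. If $Ct_\star\to\infty$, the bound gives $\liminf t/t_\star\ge(1-\rho)^2$ for each fixed $\rho$. Letting $\rho\to0$ proves the last claim. ∎
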